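# Lossy Coded Caching without Successive Refinability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching is studied for $N$ independent files drawn from a finite-alphabet memoryless source, and users with different distortion targets. The known optimal schemes for two cache-aided users require the source to be successively refinable. We ask what remains of the coded caching gain when it is not.

For two users and even $N$, the largest gain is determined for every source in terms of the minimum sum rate of Yamamoto's branching network. It equals half the mutual information between the two users' descriptions, minus their excess rates, optimized over block quantizers. For $N=2$, this also gives the optimal delivery rate on a triangle of cache capacities. The expression is multi-letter in general. It is single-letter, and valid for all $N\ge2$, when one user demands the minimum possible distortion and each source letter has a unique best reconstruction. We show that the two-user two-file formula of Yang and Gündüz holds at all cache capacities only for successively refinable sources, and that layered coding can miss almost all of the gain. Finally, for $K$ users, we show that the lossy Gács–Körner common information decides whether the cut-set bound is tight in two regimes: small caches with $N=K$, and caches equally short of full with $N\ge K$.

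## I. Introduction

A video server typically delivers the same content at several qualities. It can store a scalable encoding, in which each quality extends the previous one, or a separate encoding for each quality. This choice appears to matter for coded caching [1]. A coded multicast message serves two users because each has cached exactly the bits intended for the other. Separate encodings of a file are correlated, but they need not have any bits in common.

Yang and Gündüz [2] introduced coded caching with heterogeneous distortion requirements. Their schemes use scalable coding, and they obtain the optimal tradeoff for two users and two files when the source is successively refinable [3]. Cao et al. [4] solve the two-user problem for any number of Gaussian files. Later work optimizes the cache sizes under a budget [5], or the average distortion under a rate constraint [6], again with successively refinable sources. It is natural to ask whether refinability is a convenience of the analysis or the origin of the gain, and whether layering remains the right architecture without it.

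Our contributions, all for finite-alphabet sources, are the following.

- We derive two lower bounds on the two-user delivery rate, and match them with a scheme that has no common layer. This determines the largest coded caching gain for even $N$, in multi-letter form. It also gives a single-letter formula for all $N\ge2$ when one user's reconstruction must be a deterministic function of the source letter.
- We prove that successive refinability is necessary for the formula in [2, Theorem 3]. The gain lost through non-refinability is determined within a factor of two by a single-letter quantity.
- We give a weighted Hamming source for which layered schemes, even with a private layer for each user, obtain an arbitrarily small fraction of the optimal gain.
- For $K$ users, we give exact single-letter conditions for the cut-set bound to be tight, for small caches with $N=K$, and for caches equally short of full with $N\ge K$.

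Besides [2] and [4], the closest work is that of Timo et al. [7]. They allow general correlated files, relate single-user caching to common information, and bound the rate for two users of which only one has a cache. Two of our three achievable points specialize their technique of binning the cache against an overheard description. Binning a multicast message against several caches appears in Lim, Wang and Gastpar [8], and Gray–Wyner layering is used for correlated files in [9]. Our two-user converses start from the proof of [2, Theorem 2] and retain terms that it discards. These terms turn out to be exactly the cost of binning.

Section II gives the model. Section III treats two users, and Section IV treats the cut-set bound for $K$ users. Section V presents the example, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

A server holds $N\ge 2$ independent files $S_1^n,\dots,S_N^n$, each consisting of $n$ i.i.d. copies of a random variable $S$. The source and reconstruction alphabets are finite. Distortion is the per-letter average of a finite nonnegative measure $d$.

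In the placement phase, user $k\in\{1,\dots,K\}$ stores a function $Z_k$ of the library, of $nM_k+o(n)$ bits. After the demands $\mathbf d=(d_1,\dots,d_K)$ are revealed, the server broadcasts a function $X_{\mathbf d}$ of the library, of $nR+o(n)$ bits. User $k$ reconstructs file $d_k$ from $(\mathbf d,Z_k,X_{\mathbf d})$.

The targets satisfy $D_1\ge\dots\ge D_K\ge D_{\min}\triangleq\mathbb E\min_{\hat s}d(S,\hat s)$. We write $r_k=R(D_k)$ for the values of the rate-distortion function, so that $r_1\le\dots\le r_K$.

**Definition 1.** $R^\star(M_1,\dots,M_K)$ is the least $R$ for which a sequence of codes gives every user $k$ expected distortion at most $D_k+o(1)$, under every demand.

For $K=2$ and $M_k\le Nr_k$, serving the users separately requires rate $r_1+r_2-(M_1+M_2)/N$.

**Definition 2.** The two-user *coded caching gain* is
$$G_N=\max_{0\le M_k\le Nr_k}\Big[r_1+r_2-\frac{M_1+M_2}{N}-R^\star(M_1,M_2)\Big].$$

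Our results are expressed through quantities that involve only one file. A *quantizer pair* maps a block $S^\ell$ deterministically to two reconstructions $Y_1,Y_2$.

**Definition 3.** A triple $(h_1,h_2,h_{12})$ is *attainable* if it is the limit of $\frac1\ell\big(H(Y_1),H(Y_2),H(Y_1,Y_2)\big)$ along a sequence of quantizer pairs with distortions at most $D_k+o(1)$. Let
$$\Gamma=\min\{h_1+h_2+h_{12}:(h_1,h_2,h_{12})\text{ attainable}\}.$$
Its single-letter counterpart is
$$\Gamma_L=\min\big[I(S;\hat S_1)+I(S;\hat S_2)+I(S;\hat S_1,\hat S_2)\big],$$
where the minimum is over test channels with $\mathbb E\,d(S,\hat S_k)\le D_k$.

By compactness and a diagonal argument, both minima exist and are lower semicontinuous in $(D_1,D_2)$. We therefore omit $o(n)$ terms in rates and $o(1)$ terms in distortions in the converse proofs.

**Remark 1.** In Yamamoto's branching network [10], an encoder describes the source to a relay, which feeds two decoders over separate links. The three link rates needed are $h_{12},h_1,h_2$, so $\Gamma$ is the minimum sum rate of that network. We know of no general single-letter formula for it.

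We also use Gray–Wyner coding [11]. Let $R_{S|U}(D)=\min I(S;\hat S|U)$, subject to $\mathbb E\,d(S,\hat S)\le D$. For any auxiliary variable $U$, a file can be encoded into a common layer of rate $I(S;U)$ and private layers of rates $R_{S|U}(D_k)$. The common layer and the $k$th private layer together give distortion $D_k$. For $K=2$, every code with this structure has rates at least these, for some $U$. Scalable coding is the case in which the first private layer is empty.

**Definition 4** (following [12])**.** The *lossy Gács–Körner common information* is
$$C=\max\{I(S;U):\ I(S;U)+R_{S|U}(D_k)=r_k\text{ for all }k\}.$$

## III. Two Users with an Arbitrary Source

### A. Theoretical Lower Bounds

**Lemma 1.** Let $T$ consist of $m$ source samples. Let $V_1,V_2$ be finite random variables such that a function of $V_k$ reconstructs $T$ with distortion at most $D_k$. Put
$$\Sigma(T;V_1,V_2)=I(T;V_1)+I(T;V_2)+I(T;V_1,V_2).$$
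Then
$$m\Gamma_L\le \Sigma(T;V_1,V_2),\qquad m\Gamma\le \Sigma(T;V_1,V_2)+I(V_1;V_2|T).$$

*Proof.* See Appendix A. ∎

Applying the first inequality to quantizer pairs gives $\Gamma\ge\Gamma_L$. Also, $\Gamma_L\ge r_1+2r_2$ term by term. Hence both theorems below strengthen [2, Theorem 2], which is (1) with $r_1+2r_2$ in place of $\Gamma$.

**Theorem 1.** For $K=2$ and $N\ge2$,
$$R^\star(M_1,M_2)\ge\frac\Gamma2-\frac{M_1+M_2}{2\lfloor N/2\rfloor}.\tag{1}$$

*Proof.* See Appendix B. ∎

**Theorem 2.** For $K=2$ and $N\ge2$,
$$R^\star(M_1,M_2)\ge\frac{\Gamma_L}2-\frac{M_1+M_2}{N}.\tag{2}$$

*Proof.* See Appendix C. ∎

### B. Optimal Lossy Caching: Two Users $(K=2)$

We use the following form of the Slepian–Wolf theorem, obtained by random binning and a union bound [13]. Suppose a finite number of decoders observe side information $E_j$, jointly i.i.d. with $Y$. Then one bin index of any rate above $\max_jH(Y|E_j)$ lets all of them recover $Y$ with vanishing error probability.

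**Lemma 2.** Let $(h_1,h_2,h_{12})$ be attainable, and put $\iota=h_1+h_2-h_{12}$. The following triples $(M_1,M_2,R)$ are achievable:
$$P_0=\Big(\frac{Nh_1}2,\frac{Nh_2}2,\frac{h_{12}}2\Big),\qquad P_1=(Nh_1-\iota,\,0,\,h_2),\qquad P_2=(0,\,Nh_2-\iota,\,h_1).$$

*Proof.* Cut each file into blocks of length $\ell$, and apply a quantizer pair to every block. We deliver to user $k$ the $Y_k$-descriptions of all blocks of its file. Since $d$ is bounded, a vanishing error probability does not affect the limiting distortion. Let the demand be $(a,b)$.

*Point $P_0$.* User 1 caches the $Y_1$-descriptions of the odd blocks of every file. User 2 caches the $Y_2$-descriptions of the even blocks. For each pair of consecutive blocks, the missing descriptions are
$$Y=\big(Y_1^{a,\mathrm{even}},\,Y_2^{b,\mathrm{odd}}\big).$$
The two components are independent, even if $a=b$. User 1 holds $Y_1^{b,\mathrm{odd}}$, given which $Y$ has entropy
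$$H(Y_1)+H(Y_2|Y_1)=H(Y_1,Y_2).$$
User 2 holds $Y_2^{a,\mathrm{even}}$, given which $Y$ has entropy $H(Y_1|Y_2)+H(Y_2)$, the same value. Thus $H(Y_1,Y_2)$ bits per $2\ell$ samples serve both users.

*Point $P_1$.* User 1 caches a bin index of the $Y_1$-descriptions of all $N$ files, using $NH(Y_1)-I(Y_1;Y_2)$ bits per block. The server sends the $Y_2$-descriptions of file $b$. For every $b$, user 1 can use them as side information to decode its entire cache. Point $P_2$ is symmetric.

Passing to the limit along the sequence of quantizer pairs completes the proof. ∎

**Theorem 3.** Let $K=2$, and let $(h_1,h_2,h_{12})$ attain $\Gamma$.

(a) For every even $N$, the point $P_0$ is optimal, and
$$G_N=r_1+r_2-\frac\Gamma2=\frac{\iota}{2}-(h_1-r_1)-(h_2-r_2).\tag{3}$$
If $\Gamma=\Gamma_L$, the same holds for every $N\ge2$.

(b) For $N=2$,
$$R^\star(M_1,M_2)=\frac{\Gamma-M_1-M_2}{2}$$
on the triangle with vertices $(h_1,h_2)$, $(2h_1-\iota,0)$ and $(0,2h_2-\iota)$. This triangle has positive area if $G_2>0$.

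*Proof.* At $P_0$ we have $R+(M_1+M_2)/N=\Gamma/2$. This meets (1) for even $N$, and meets (2) if $\Gamma=\Gamma_L$.

To check that $P_0$ lies in the range of Definition 2, note that two separate rate-distortion codes give $\Gamma\le2r_1+2r_2$. Since $h_2,h_{12}\ge r_2$, we get $h_1\le2r_1$, and likewise $h_2\le2r_2$. This proves (a).

For $N=2$, all three points of Lemma 2 satisfy $2R+M_1+M_2=\Gamma$. Memory sharing and (1) give the formula in (b). If $G_2>0$, then $\iota>0$ by (3). In that case $\frac{h_1}{2h_1-\iota}+\frac{h_2}{2h_2-\iota}>1$, so the vertices are not collinear. ∎

**Remark 2.** By (3), each bit of mutual information between the descriptions saves half a bit of delivery rate, whether or not it can be extracted as a common layer. In particular, let $\hat S_1,\hat S_2$ be outputs of optimal test channels, conditionally independent given $S$. Lemmas 1 and 2 give $G_N\ge\frac12I(\hat S_1;\hat S_2)$.

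**Corollary 1.** Suppose that $D_2=D_{\min}$, and that each source letter $s$ has a unique best reconstruction $\varphi(s)$. Then
$$\Gamma=\Gamma_L=2H(\varphi(S))+\min_{\mathbb E d(S,\hat S)\le D_1}\big[I(S;\hat S)+I(S;\hat S\,|\,\varphi(S))\big],\tag{4}$$
and (3) holds for every $N\ge2$.

*Proof.* Every feasible test channel has $\hat S_2=\varphi(S)$. This gives the expression for $\Gamma_L$. It also gives $I(\hat S_1;\hat S_2|S)=0$, so $\Gamma\le\Gamma_L$ by Lemma 1. ∎

For two users and two files, [2, Theorem 3] shows that a successively refinable source has $R^\star=R_c$, where
$$R_c=\max\Big\{r_1-\tfrac{M_1}2,\ r_2-\tfrac{M_2}2,\ r_1+r_2-M_1-M_2,\ \tfrac{r_1}2+r_2-\tfrac{M_1+M_2}2,\ 0\Big\}.\tag{5}$$

**Corollary 2.** Let $\Lambda=\Gamma_L-r_1-2r_2$. For every source and every $N\ge2$,
$$\frac\Lambda2\le\frac{r_1}2-G_N\le\Lambda .$$
Moreover, $\Lambda=0$ if and only if the source is successively refinable from $D_1$ to $D_2$. For $N=K=2$, the equality $R^\star=R_c$ holds at all cache capacities if and only if the source is so refinable.

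*Proof.* The left inequality follows from (2). For the right one, let $(\hat S_1,\hat S_2)$ attain $\Gamma_L$, and use a scalable code with $U=\hat S_1$. It gives
$$\Gamma\le I(S;\hat S_1)+2I(S;\hat S_1,\hat S_2)\le r_1+2r_2+2\Lambda .$$
The point $P_0$ gives $G_N\ge r_1+r_2-\Gamma/2$, and the inequality follows.

Next, $\Lambda=0$ means that some feasible test channel has $I(S;\hat S_1)=r_1$ and $I(S;\hat S_2)=I(S;\hat S_1,\hat S_2)=r_2$. Equivalently, both marginal channels are optimal and $S-\hat S_2-\hat S_1$ is a Markov chain. This is the necessary and sufficient condition for refinability in [3].

If $\Lambda>0$, then (2) exceeds $R_c$ wherever the fourth term of (5) is maximal, for example at $M_1=M_2=r_1$. The other direction is [2, Theorem 3]. ∎

### C. Layered Caching

Call a scheme *layered* if it has the following two stages. First, each file is compressed by a Gray–Wyner code. Second, a caching code delivers to each user its common and private layers. This caching code must have vanishing error probability when the layers are independent uniform bit strings. The two-user schemes of [2] and [4] are layered.

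**Lemma 3.** For $K=2$ and $N\ge2$, the least value of $R+(M_1+M_2)/N$ over layered schemes is $\Gamma_{\rm lay}/2$, where
$$\Gamma_{\rm lay}=\min_U\big[3I(S;U)+2R_{S|U}(D_1)+2R_{S|U}(D_2)\big].\tag{6}$$

*Proof.* Let the layer rates be $c,p_1,p_2$. Inequality (10) in Appendix C uses only the independence of the files, so it applies to the uniform strings. By Fano's inequality, its right side is at least
$$n\big[(c+p_1)+(c+p_2)+(c+p_1+p_2)\big].$$
Equality is achieved by caching complementary halves of the common layer as in [1], and sending the private layers uncoded. Minimizing over the Gray–Wyner region gives (6). ∎

Thus layered schemes achieve a gain of at most $G_{\rm lay}\triangleq r_1+r_2-\Gamma_{\rm lay}/2$. Choosing $U$ as in Definition 4 gives $G_{\rm lay}\ge C/2$. Every Gray–Wyner code also defines a quantizer pair, so $\Gamma\le\Gamma_{\rm lay}$. Therefore
$$\frac C2\le G_{\rm lay}\le G_N\le\frac{r_1}2 .\tag{7}$$
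All four quantities coincide for successively refinable sources.

## IV. Tightness of the Cut-Set Bound

### A. General Case

The cut-set bound [2, Theorem 1] gives $R^\star\ge r_k-M_k/N$ for every $k$. For $N=K$, it also gives $R^\star\ge\sum_k(r_k-M_k)$. Mutual information suffices for the gain in (3), but the next theorem shows that meeting these bounds requires an actual common layer.

**Theorem 4.** Let $K\ge2$.

(a) Let $N\ge K$, $0\le\delta\le r_1$, and $M_k=N(r_k-\delta)$ for all $k$. Then $R^\star=\delta$ if and only if $K\delta\le C$.

(b) Let $N=K$. Then $R^\star=\sum_k(r_k-M_k)$ if and only if $\sum_kM_k\le C$.

*Proof.* The converses are in Appendix D. For achievability, time-share an optimal $U$ in Definition 4 with a constant. For any $c\le C$, this gives a common layer of rate $c$ and private layers of rates $r_k-c$.

(a) Take $c=K\delta$, and split the common layer into $K$ equal parts. From every file, user $k$ caches its private layer and all common parts except the $k$th. The XOR of the $K$ missing parts has rate $\delta$ and serves everyone, as in [1].

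(b) Take $c=\sum_kM_k$, and split the common layer into parts of rates $M_1,\dots,M_K$. Following [14], user $k$ caches the XOR of the $k$th parts of all files.

If the demands are distinct, the server sends, for each $k$, the $k$th part of every file other than $d_k$. Otherwise at most $K-1$ files are requested, and the server sends their common layers. Either case costs at most $(K-1)c$. Adding the private layers gives a rate of at most $\sum_kr_k-c$. ∎

### B. Two Users and Two Files $(N=K=2)$

We can now identify all sources whose tradeoff is described by the cut-set bound together with (1).

**Corollary 3.** For $N=K=2$,
$$R^\star\ge\max\Big\{r_1-\tfrac{M_1}2,\ r_2-\tfrac{M_2}2,\ r_1+r_2-M_1-M_2,\ r_1+r_2-G_2-\tfrac{M_1+M_2}2,\ 0\Big\}.\tag{8}$$
Equality holds at all cache capacities if and only if $C=2G_2$.

*Proof.* The bound combines the cut-set bound with (1) and (3).

Suppose equality holds everywhere. At $M_1=M_2=G_2$, the third term is maximal, because $2G_2\le r_1\le r_2$. Theorem 4(b) then gives $2G_2\le C$, and (7) gives the reverse inequality.

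Conversely, let $C=2G_2$. The corner points $(M_1,M_2,R)$ of (8) are
$$(0,0,r_1+r_2),\quad (C,0,r_1+r_2-C),\quad (0,C,r_1+r_2-C),\quad (2r_1-C,0,r_2),$$
$$(0,2r_2-C,r_1),\quad (2r_1-C,2r_2-C,C/2),\quad (2r_1,2r_2,0).$$
Use layers of rates $C$, $r_1-C$ and $r_2-C$. On the common layer, the schemes of [2] achieve $(0,0,2C)$, $(C,0,C)$, $(0,C,C)$, $(C,C,C/2)$ and $(2C,2C,0)$. Each private layer is either cached for both files or sent uncoded. These choices give all seven corner points, and memory sharing completes the proof. ∎

## V. Numerical Results

Consider a binary signal in which some samples matter more than others. Let $S=(B,W)$, where $B$ is a uniform bit and $W$ is an independent weight with
$$\Pr\{W=1\}=\tfrac16,\qquad\Pr\{W=w\}=\tfrac56,\qquad 0<w\le\tfrac15 .$$
The reconstruction is a bit, and $d(S,\hat s)=W\cdot\mathbf 1\{\hat s\ne B\}$. Let $D_1=5w/12$ and $D_2=0$. Then $\varphi(S)=B$ and $r_2=1$, and Corollary 1 applies. Write $h_b$ for the binary entropy function, and put $\eta=\frac16h_b(5w/2)$.

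Any reconstruction meeting $D_1$ errs with probability at most $5w/2$ given $W=1$. Since $I(S;\hat S|U)\ge\frac16I(B;\hat S|U,W=1)$, Fano's inequality gives
$$R_{S|U}(D_1)\ge\tfrac16-\tfrac16I(B;U|W=1)-\eta\tag{9}$$
for every $U$. In particular, $r_1\ge\frac16-\eta$. Copying $B$ when $W=1$, and outputting a uniform bit otherwise, shows that $r_1\le\frac16$.

*Layered schemes.* Appendix E proves that, for every $U$,
$$\tfrac16I(B;U|W=1)+I(B;U)\le\tfrac32I(S;U).$$
Substituting (9) and $R_{S|U}(0)=1-I(B;U)$ into (6) then gives $\Gamma_{\rm lay}\ge\frac73-2\eta$.

*Optimal scheme.* In (4), let $\hat S=B$ when $W=1$, and let $\hat S$ differ from $B$ with probability $3/7$ otherwise. The distortion is $5w/14\le D_1$, so
$$\Gamma\le2+2\big[1-\tfrac56h_b(\tfrac37)\big]-\big[1-h_b(\tfrac5{14})\big]<2.2983 .$$

Consequently, for every $N\ge2$,
$$G_{\rm lay}\le\eta,\qquad G_N>0.0175-\eta .$$
At $w=10^{-4}$, layered schemes gain less than $0.0006$ bits per sample, while the optimal gain exceeds $0.016$. As $w\to0$, both $G_{\rm lay}/G_N$ and $C$ tend to zero. Yet, for small $w$, the optimal gain stays above one fifth of $r_1/2$, the gain of a refinable source with the same rates.

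## VI. Conclusions

Successive refinability is necessary for the two-user tradeoff of [2], but it is not necessary for a coded caching gain. Without it, two notions of shared information separate. The mutual information between the descriptions governs the largest two-user gain. Their Gács–Körner common information governs the tightness of the cut-set bound in the regimes of Theorem 4.

Several questions remain open. We have not determined the full tradeoff when $C<2G_2$, or the gain for odd $N$ when $\Gamma>\Gamma_L$. By Theorem 3, a single-letter solution for all sources, even with two users and two files, would also determine the sum rate of the branching network with a common distortion measure.

## Appendix A: Proof of Lemma 1

Let $\hat S_{k,t}$ be the reconstruction of the $t$th sample $T_t$ from $V_k$. The samples are independent, so
$$I(T;V_k)\ge\sum_tI(T_t;\hat S_{k,t}),\qquad I(T;V_1,V_2)\ge\sum_tI(T_t;\hat S_{1,t},\hat S_{2,t}).$$
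The average of these $m$ test channels is feasible. Convexity of mutual information in the channel gives the first inequality.

For the second, fix $\epsilon>0$ and a sufficiently small typicality parameter. Consider $L$ i.i.d. copies of $T$. Draw two independent codebooks from the marginals of $V_1$ and $V_2$, with rates
$$\rho_1=I(T;V_1)+\epsilon,\qquad\rho_2=I(V_2;T,V_1)+\epsilon .$$
Apply the covering lemma [13] first to $T^L$, and then to $T^L$ together with the selected first codeword. With probability tending to one, some pair of codewords is jointly typical with $T^L$.

The expected number of jointly typical pairs of codewords is at most
$$2^{L(\rho_1+\rho_2-I(V_1;V_2)+\epsilon)}=2^{L(I(T;V_1,V_2)+3\epsilon)}.$$
By Markov's inequality, there are codebooks with vanishing covering failure probability and at most $2^{L(I(T;V_1,V_2)+4\epsilon)}$ such pairs.

Let $(Y_1,Y_2)$ be the reconstructions computed from the selected pair, or a fixed pair if covering fails. Their distortions are at most $D_k+\epsilon$ for large $L$. Counting their possible values gives
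$$\frac1L\big[H(Y_1)+H(Y_2)+H(Y_1,Y_2)\big]\le\rho_1+\rho_2+I(T;V_1,V_2)+4\epsilon+o(1).$$
Finally, $I(V_2;T,V_1)=I(T;V_2)+I(V_1;V_2|T)$. Letting $\epsilon\to0$ proves the claim. ∎

## Appendix B: Proof of Theorem 1

Put $q=\lfloor N/2\rfloor$. Let $T$ consist of files $1,\dots,q$, and let $T'$ consist of files $q+1,\dots,2q$. For $i=1,\dots,q$, let $X$ collect the messages for the demands $(i,q+i)$, and let $X'$ collect those for $(q+i,i)$. Define
$$V_1=(Z_1,X),\quad V_2=(Z_2,X'),\qquad V_1'=(Z_1,X'),\quad V_2'=(Z_2,X).$$
Then $V_k$ reconstructs $T$, and $V_k'$ reconstructs $T'$, with distortion $D_k$. Both pairs are equivalent to $V=(Z_1,Z_2,X,X')$.

Since $T$ and $T'$ are independent, $H(V|T)\ge I(T';V|T)\ge I(T';V)$. Hence
$$\begin{aligned}
n(2qR+M_1+M_2)&\ge H(V_1)+H(V_2)\\
&=I(T;V_1)+I(T;V_2)+I(V_1;V_2|T)+H(V|T)\\
&\ge I(T;V_1)+I(T;V_2)+I(V_1;V_2|T)+I(T';V).
\end{aligned}$$
In the same way,
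$$n(2qR+M_1+M_2)\ge I(T';V_1')+I(T';V_2')+I(V_1';V_2'|T')+I(T;V).$$
Add the two inequalities and exchange their last terms. The right side becomes
$$\big[\Sigma(T;V_1,V_2)+I(V_1;V_2|T)\big]+\big[\Sigma(T';V_1',V_2')+I(V_1';V_2'|T')\big].$$
By Lemma 1, each bracket is at least $qn\Gamma$. Dividing by $4qn$ gives (1). ∎

## Appendix C: Proof of Theorem 2

We average over the file indices, in the spirit of [4]. Drop the superscript $n$, and write $Z=(Z_1,Z_2)$ and $M=M_1+M_2$. For $a\ne b$, let $X=X_{(a,b)}$ and $X'=X_{(b,a)}$. Then
$$\begin{aligned}
2nR&\ge H(X|Z_1)+H(X'|Z_2)\\
&\ge I(S_a;X|Z_1)+I(S_a;X'|Z_2)+H(X,X'|Z,S_a)\\
&\ge I(S_a;X|Z_1)+I(S_a;X'|Z_2)+I(S_b;X,X'|Z,S_a).
\end{aligned}$$
Put $u_a=I(S_a;Z_1)+I(S_a;Z_2)$. The chain rule and the independence of the files give
$$2nR+u_a+I(S_b;Z|S_a)\ge I(S_a;Z_1,X)+I(S_a;Z_2,X')+I(S_b;Z,X,X').$$

Independence also gives
$$\sum_au_a\le nM,\qquad\sum_{b\ne a}I(S_b;Z|S_a)\le H(Z|S_a)\le nM-u_a .$$
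Let $\bar u\le nM/N$ be the average of the $u_a$. Averaged over ordered pairs $(a,b)$, the sum $u_a+I(S_b;Z|S_a)$ is at most
$$\bar u+\frac{nM-\bar u}{N-1}\le\frac{2nM}N .$$
Exchanging $a$ and $b$ only exchanges $X$ and $X'$. Hence $I(S_b;Z,X,X')$ and $I(S_a;Z,X,X')$ have the same average. We obtain
$$2n\Big(R+\frac MN\Big)\ge\frac1{N(N-1)}\sum_{a\ne b}\Sigma\big(S_a;(Z_1,X_{(a,b)}),(Z_2,X_{(b,a)})\big).\tag{10}$$
Each summand is at least $n\Gamma_L$ by Lemma 1. ∎

## Appendix D: Converse of Theorem 4

Let $T$ be one file, and let $O$ collect the others. Both parts follow from one lemma, with the roles of caches and messages exchanged.

**Lemma 4.** Let $F=(F_0,F_1,\dots,F_K)$ and $E_1,\dots,E_K$ be functions of the library, and let $F_{-k}$ denote $F$ without $F_k$. Suppose that, for each $k\ge1$, the pair $(E_k,F)$ reconstructs $T$ with distortion $D_k+o(1)$, and that up to $o(n)$ terms,
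$$H(F_k)\le ng_k,\qquad H(E_k,F_{-k}|O)\le n(r_k-g_k).$$
Then $\sum_kg_k\le C$.

*Proof.* The hypotheses give $H(E_k,F|O)\le nr_k$. The rate-distortion converse gives $H(E_k,F|O)\ge nr_k$, because $T$ is independent of $O$. Therefore
$$H(F_k|F_{-k},O)\ge H(F_k|E_k,F_{-k},O)\ge ng_k .$$
By the chain rule, $H(F|O)\ge n\sum_kg_k$. With $V=(F,O)$, we thus have
$$I(T;V)\ge n\sum_kg_k,\qquad I(T;V)+I(T;E_k|V)\le nr_k .$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the library. Put $S=T_J$ and $U=(V,T^{J-1},J)$, and let $\hat S_k$ be the $J$th letter of the $k$th reconstruction. The chain rule gives
$$I(T;V)=nI(S;U),\qquad I(T;E_k|V)\ge nI(S;\hat S_k|U).$$
Hence, up to $o(1)$ terms,
$$I(S;U)\ge\sum_kg_k,\qquad I(S;U)+I(S;\hat S_k|U)\le r_k,\qquad\mathbb E\,d(S,\hat S_k)\le D_k .$$

By the support lemma [13], these quantities and the law of $S$ can be preserved with an alphabet for $U$ whose size does not depend on $n$. A convergent subsequence then removes the $o(1)$ terms. Since $I(S;U)+R_{S|U}(D_k)\ge r_k$ always holds, the limit is feasible in Definition 4. ∎

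*Part (a).* Suppose $R=\delta$. Consider the $N$ demands $d_k=k+j \pmod N$, for $j=1,\dots,N$. Let $F_k$ be the message for the demand in which user $k$ requests $T$. These $K$ demands are distinct because $K\le N$. Let $F_0$ collect the remaining messages, and put $E_k=Z_k$ and $g_k=\delta$.

From $(Z_k,F_{-k})$, user $k$ reconstructs all $N-1$ files in $O$. Hence
$$H(Z_k,F_{-k}|O)\le n\big[M_k+(N-1)\delta-(N-1)r_k\big]=n(r_k-\delta).$$
Lemma 4 gives $K\delta\le C$.

*Part (b).* Suppose $R=\sum_k(r_k-M_k)$. Let $F_0$ be empty, and put $F_k=Z_k$ and $g_k=M_k$. Let $E_k$ be the message for a demand with distinct requests in which user $k$ requests $T$.

From $(E_k,F_{-k})$, the other users reconstruct the $K-1$ files in $O$. Hence
$$H(E_k,F_{-k}|O)\le n\Big[R+\sum_{l\ne k}M_l-\sum_{l\ne k}r_l\Big]=n(r_k-M_k).$$
Lemma 4 gives $\sum_kM_k\le C$. ∎

## Appendix E: Proof of the Inequality in Section V

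Since $I(S;U)=I(B;U)+I(W;U|B)$, it suffices to prove
$$\tfrac16I(B;U|W=1)-\tfrac32I(W;U|B)\le\tfrac12I(B;U).\tag{11}$$
We work in nats. Let $g(t,z)=t\ln(t/z)-t+z\ge0$. For $b\in\{0,1\}$, put
$$z_b=2\Pr\{B=b|U\},\qquad t_b=12\Pr\{B=b,W=1|U\},\qquad\bar t=\tfrac12(t_0+t_1).$$

Since $\sum_bg(t_b,1)=\sum_bg(t_b,\bar t)+2g(\bar t,1)$,
$$\tfrac16I(B;U|W=1)=\tfrac1{12}\,\mathbb E\sum_bg(t_b,\bar t)\le\tfrac1{12}\,\mathbb E\sum_bg(t_b,1).$$
The divergence of $\mathrm{Bernoulli}(y)$ from $\mathrm{Bernoulli}(1/6)$ is $g(y,\frac16)+g(1-y,\frac56)$. Dropping the second term gives
$$I(W;U|B)\ge\tfrac1{12}\,\mathbb E\sum_bg(t_b,z_b).$$
We also have the identity
$$g(t,1)-\tfrac32g(t,z)=1-\tfrac32z+\tfrac12z^3-\tfrac12g(t,z^3).$$

Write $z_0=1+\xi$ and $z_1=1-\xi$. Summing the identity over $b$ and dropping its last term shows that the left side of (11) is at most $\frac1{12}\mathbb E[3\xi^2]=\frac14\mathbb E[\xi^2]$. Pinsker's inequality gives $I(B;U)\ge\frac12\mathbb E[\xi^2]$, and (11) follows. ∎
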